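\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}:\quad}
\newcommand{\analysis}[1]{\par\medskip\noindent\emph{#1}:\quad}

\title{A Short Proof of the Capacity Region of Discrete Biometric Identification Systems With Correlated Chosen and Generated Secret Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yachongka and Yagi determined the capacity region of a biometric identification system in which each user has a chosen key and a generated key, and the two keys may be correlated. We give a short, self-contained proof of their theorem for memoryless sources and channels with finite alphabets. In the converse part, every rate constraint is an instance of one inequality. In the direct part, a greedy procedure arranges the enrollment sequences into rows of equiprobable cells. The row is published, and the position in the row serves as a uniform secret. No random codebook or division into cases according to the key rates is needed. The same argument shows that the two keys are jointly secret in the strong sense and that the chosen key is perfectly secret.
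\end{abstract}

\section{Introduction}

A \emph{biometric identification system} (BIS) recognizes a user by comparing a noisy measurement with a public database of helper data. Willems et al.\ \cite{willems} found how many users can be distinguished, and Tuncel \cite{tuncel} added a storage constraint. Ignatenko and Willems \cite{iw15} asked the decoder to recover a secret key as well, under a privacy constraint. The key is either \emph{generated} from the measurement or \emph{chosen} independently of it. Noisy enrollment was treated in \cite{yy19} under weak secrecy and in \cite{yy20} under strong secrecy. The single-user systems of \cite{iw09}, \cite{gk} are close to key agreement with one-way communication \cite{ac}, \cite{cn}.

Yachongka and Yagi \cite{yy22} used both keys in one system, allowed their mutual information to be as large as $n\Gamma$ at block length $n$, and characterized the capacity region. Their converse bounds the key, storage, and privacy-leakage rates by three separate computations. Their direct part draws a random codebook and applies the covering, Markov, and packing lemmas. A typicality lemma from \cite{kitti} and five further entropy estimates then control the indexes of the selected codeword, and a selection lemma fixes the codebook. Another route, taken in \cite{yy20} for one key, is the output statistics of random binning \cite{osrb}. It also uses a typicality lemma, and it introduces common randomness that must later be removed.

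In this paper, we prove the main theorem of \cite{yy22}, which concerns finite alphabets, without these tools. We rely on elementary entropy inequalities, including the Fano and log-sum inequalities \cite{cover}, and on the weak law of large numbers. There are three simplifications.
\begin{itemize}
\item One inequality bounds from below the information that the helper data carries about \emph{any} function of the user's data. Three choices of the function give the converse.
\item Quantization and binning are done in one greedy pass. Whenever enrollment succeeds, the secret index is exactly uniform given the public index, so the estimates of near-uniformity and near-independence disappear.
\item The two keys are a prefix and a suffix of one bit string. This covers all orderings of $\Gamma$ and the key rates at once.
\end{itemize}

The closest precedent for our construction is due to Ahlswede and Csisz\'ar \cite{ac}. They partition source sequences into equal-sized channel codes of constant type and take the position in the code as the key. We replace their codewords by cells of sequences and select the cells by Feinstein's maximal-code method \cite{feinstein}. Quantization followed by binning goes back to Wyner and Ziv \cite{wz}, and an encoder test such as our \eqref{g2} is a known substitute for the Markov lemma; see, e.g., \cite{im}. We retain the one-time pad for the chosen key \cite{iw09}, the use of Fano's inequality in bounding the privacy-leakage of a code \cite{yy19}, and, from \cite{yy22}, the sharing of bits between the keys and the form of the auxiliary variable in the converse.

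Section~\ref{model} recalls the model, and Sect.~\ref{main} states the theorem. Section~\ref{special} relates it to earlier results, and Sect.~\ref{conc} concludes. The complete proof is in the Appendixes.

\section{Notation and System Model}\label{model}

All alphabets are finite, and logarithms are to base two. For random variables (RVs), $A^t=(A_1,\dots,A_t)$. The binary entropy is $H_b(\cdot)$, and $\oplus$ is bitwise addition modulo two. A \emph{type class} consists of all rearrangements of one sequence. There are at most $(n+1)^{|\mathcal Y|}$ type classes in $\mathcal Y^n$.

Let $(X,Y,Z)\sim P_XP_{Y|X}P_{Z|X}$. Each user $i\in\mathcal I=\{1,\dots,M_I\}$ has a source sequence $X_i^n$, drawn i.i.d.\ from $P_X$, and a measurement $Y_i^n$ of it through the memoryless channel $P_{Y|X}$. The chosen key $S_C(i)$ is uniform on a set of size $M_C$ and independent of the sources and channels. Different users are independent.

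In the \emph{Enrollment Phase}, an encoding function $e$ produces the helper data and the generated key,
\[
(J(i),S_G(i))=e(Y_i^n,S_C(i)),
\]
where $J(i)$ lies in a set of size $M_J$. The public database is $\bm J=(J(1),\dots,J(M_I))$. In the \emph{Identification Phase}, a user $W$, selected independently of the enrolled data, is measured again: $Z^n$ is the output of the memoryless channel $P_{Z|X}$ with input $X_W^n$. The decoder outputs an estimate $d(Z^n,\bm J)$ of $(W,S_C(W),S_G(W))$.

\section{Problem Formulation and Main Results}\label{main}

\begin{definition}[\cite{yy22}]\label{def}
Let $\Gamma\ge0$. A tuple $(R_I,R_C,R_G,R_J,R_L)\in\mathbb R_+^5$ is $\Gamma$-achievable if, for every $\delta>0$ and all large $n$, some encoder and decoder satisfy, for all $i\in\mathcal I$,
\begin{gather}
\Pr\{d(Z^n,\bm J)\ne(i,S_C(i),S_G(i))\mid W=i\}\le\delta,\label{error}\\
\log M_I\ge n(R_I-\delta),\qquad \log M_C\ge n(R_C-\delta),\qquad H(S_G(i))\ge n(R_G-\delta),\label{rates}\\
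\log M_J\le n(R_J+\delta),\qquad I(X_i^n;J(i))\le n(R_L+\delta),\label{costs}\\
I(S_C(i);S_G(i))\le n\Gamma,\label{corr}\\
I(S_C(i),S_G(i);J(i))\le n\delta.\label{weak}
\end{gather}
The $\Gamma$-capacity region $\mathcal R(\Gamma)$ is the closure of the set of such tuples.
\end{definition}

The characterization in the following theorem is \cite[Theorem 1]{yy22}.

\begin{theorem}\label{thm}
For finite alphabets and $\Gamma\ge0$, the region $\mathcal R(\Gamma)$ consists of the tuples in $\mathbb R_+^5$ such that
\begin{gather}
R_I+R_C\le I(Z;U),\qquad R_I+R_G\le I(Z;U),\label{r1}\\
R_I+R_C+R_G\le I(Z;U)+\min\{\Gamma,R_C,R_G\},\label{r2}\\
R_J\ge I(Y;U)-I(Z;U)+R_I+R_C,\label{rj}\\
R_L\ge I(X;U)-I(Z;U)+R_I\label{rl}
\end{gather}
for some $U$ with $Z-X-Y-U$ and $|\mathcal U|\le|\mathcal Y|+2$. The region is unchanged if \eqref{weak} is strengthened to
\begin{equation}
I(S_C(i),S_G(i);J(i))\le\delta\qquad\text{and}\qquad I(S_C(i);J(i))=0.\label{strong}
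\end{equation}
\end{theorem}

\begin{remark}
Strong secrecy, the first condition in \eqref{strong}, is asserted in \cite[Remark 1]{yy22}, with a reference to a separate privacy amplification argument. Here both conditions follow from the basic construction.
\end{remark}

The proof is given in Appendix A. Throughout, we use the joint key rate
\[
R_K=\max\{R_C,\ R_G,\ R_C+R_G-\Gamma\}=R_C+R_G-\min\{\Gamma,R_C,R_G\},
\]
in terms of which \eqref{r1} and \eqref{r2} are equivalent to the single constraint
\begin{equation}
R_I+R_K\le I(Z;U).\label{rk}
\end{equation}

\section{Special Cases and Connections to Previous Results}\label{special}

For $R_C=0$ we have $R_K=R_G$, and Theorem~\ref{thm} gives the generated-key region of \cite[Theorem 1]{yy19} together with its strong-secrecy version \cite[Theorem 1]{yy20}. Setting also $R_I=0$ gives the single-user region of \cite[Theorem 1]{gk}. If, moreover, $U=Y$, our cells are single sequences, and the construction becomes a partition into channel codes as in \cite{ac}. The binary and Gaussian examples in \cite{yy22} are separate results, which we do not revisit.

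\section{Conclusion}\label{conc}

For finite alphabets, the capacity region of the BIS with two correlated keys follows from one converse inequality and one greedy construction. Equal cell probabilities give the secrecy conditions \eqref{strong} directly. The greedy search is exhaustive, so we make no claim of computational efficiency.

\section*{Appendix A: Proof of Theorem~\ref{thm}}

Once $U$ is fixed, we write $I_X=I(X;U)$, $I_Y=I(Y;U)$, and $I_Z=I(Z;U)$.

\subsection*{A. Converse Part}

Take a code satisfying \eqref{error}--\eqref{weak} with $\delta<1$, and let $W$ be uniform on $\mathcal I$. Write $X^n$, $Y^n$, $J$, and $S=(S_C,S_G)$ for the RVs of user $W$. The users are i.i.d., so $(X^n,Y^n,Z^n,S,J)$ has the same law as for a fixed user and is independent of $(W,(J(i))_{i\ne W})$. Put
\[
T=(W,\bm J,S),\qquad \Delta=H(W,S|Z^n,\bm J).
\]

\begin{lemma}\label{master}
Every function $A$ of $(X^n,Y^n,S_C)$ satisfies
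\[
I(A;J)\ge I(A;T)-I(Z^n;T)+\log M_I-\Delta.
\]
\end{lemma}
\begin{proof}
We have
\begin{align*}
I(A;T)-I(A;J)&\overset{\rm(a)}{=}I(A;S|W,\bm J)\le H(S|W,\bm J)\\
&\overset{\rm(b)}{=}H(W,S|\bm J)-\log M_I\\
&=I(W,S;Z^n|\bm J)+\Delta-\log M_I\le I(Z^n;T)+\Delta-\log M_I,
\end{align*}
where (a) uses $I(A;J)=I(A;W,\bm J)$, which follows from the independence just noted, and (b) uses the independence of $W$ and $\bm J$.
\end{proof}

The next lemma is the standard single-letterization.

\begin{lemma}\label{single}
There is a $U$ with $Z-X-Y-U$ and $|\mathcal U|\le|\mathcal Y|+2$ such that
\[
I(X^n;T)\ge nI_X,\qquad I(Y^n;T)\ge nI_Y,\qquad I(Z^n;T)\le nI_Z.
\]
\end{lemma}
\begin{proof}
The triples $(X_t,Y_t,Z_t)$, $1\le t\le n$, are i.i.d., and $T$ is a function of $Y^n$ and of RVs independent of all the triples. Thus $U_t=(T,Z^{t-1})$ depends on the $t$th triple only through $Y_t$, which gives $Z_t-X_t-Y_t-U_t$. Let $V$ stand for $X$, $Y$, or $Z$. The pair $(T,V_t)$ depends on the first $t-1$ triples only through $Y^{t-1}$. Since $Z^{t-1}-V^{t-1}-Y^{t-1}$, we get $Z^{t-1}-V^{t-1}-(T,V_t)$. Hence
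\[
I(V^n;T)=\sum_{t}I(V_t;T,V^{t-1})=\sum_tI(V_t;T,V^{t-1},Z^{t-1})\ge\sum_tI(V_t;U_t),
\]
with equality for $V=Z$. Let $Q$ be independent and uniform on $\{1,\dots,n\}$. With $U=(U_Q,Q)$ and $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$, we have $Z-X-Y-U$, and the last sum is $nI(V;U)$.

To reduce $\mathcal U$, keep $P_{XYZ|U}$ fixed and vary the weights $P_U(u)\ge0$ subject to the $|\mathcal Y|+2$ linear equations that preserve $P_Y$, $H(X|U)$, and $H(Y|U)$. The Markov chain and $P_{XYZ}$ are then preserved too. The linear function $H(Z|U)$ is minimized at a vertex of this polytope, and a vertex has at most $|\mathcal Y|+2$ nonzero weights.
\end{proof}

\analysis{Analysis of Identification, Key, Storage, and Privacy-Leakage Rates}
Apply Lemma~\ref{master} with the following three choices of $A$:
\[
\begin{array}{c|l|l}
A&\text{upper bound on }I(A;J)&I(A;T)\\ \hline
S&n\delta&H(S)\ge n(R_K-2\delta)\\
(Y^n,S_C)&\log M_J\le n(R_J+\delta)&I(Y^n;T)+\log M_C\ge n(I_Y+R_C-\delta)\\
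X^n&n(R_L+\delta)&I(X^n;T)\ge nI_X
\end{array}
\]
In the first row, $H(S)$ is at least each of $H(S_C)$, $H(S_G)$, and $H(S_C)+H(S_G)-n\Gamma$. In the second, $S_C$ is part of $T$ and is independent of $Y^n$. Since $I(Z^n;T)\le nI_Z$ and $\log M_I\ge n(R_I-\delta)$, the three rows give \eqref{rk}, \eqref{rj}, and \eqref{rl}, each up to an error of at most $4\delta+\Delta/n$.

It remains to bound $\Delta$. The pair $(W,S)$ takes at most $M_IM_C|\mathcal Y|^n$ values, so Fano's inequality gives $\Delta\le1+\delta\log(M_IM_C|\mathcal Y|^n)$. Lemma~\ref{master} with $A=S$ gives $\log(M_IM_C)\le n\delta+n\log|\mathcal Z|+\Delta$. Therefore
\[
(1-\delta)\Delta\le1+n\delta\bigl(\delta+\log(|\mathcal Y||\mathcal Z|)\bigr),
\]
and the error vanishes as $\delta\downarrow0$ and $n\to\infty$. The channels $P_{U|Y}$ with $|\mathcal Y|+2$ outputs form a compact set on which $I_X,I_Y,I_Z$ are continuous. A limit point thus satisfies \eqref{rk}, \eqref{rj}, and \eqref{rl} exactly. By the same compactness, the region in Theorem~\ref{thm} is closed, so it contains $\mathcal R(\Gamma)$. \qed

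\subsection*{B. Direct Part (Achievability)}

\step{Parameter Settings}
Fix $U$ and a tuple satisfying \eqref{rk}, \eqref{rj}, and \eqref{rl}. If $I_Z=0$, then $R_I=R_C=R_G=0$, and one user with constant keys and helper data suffices. Otherwise, multiplying $(R_I,R_C,R_G)$ by a factor slightly below one makes \eqref{rk} strict and preserves the other constraints. As the capacity region is a closure, we may therefore assume $R_I+R_K<I_Z$. Take any $0<\epsilon<1/2$ with $R_I+R_K\le I_Z-3\epsilon$, and set
\[
M_I=\lfloor2^{nR_I}\rfloor,\qquad \ell_C=\lfloor nR_C\rfloor,\qquad \ell_G=\lfloor nR_G\rfloor,\qquad \ell=\lfloor n(I_Z-R_I-2\epsilon)\rfloor.
\]
The chosen and generated keys will have $\ell_C$ and $\ell_G$ bits. For $n\ge1/\epsilon$ we have $\ell\ge nR_K$, and hence
\begin{equation}
\ell_C\le\ell,\qquad \ell_G\le\ell,\qquad \ell_C+\ell_G-\ell\le n\Gamma.\label{lengths}
\end{equation}

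Delete all letters of probability zero. Below, $x,y,z,u$ denote sequences of length $n$, and $P$ denotes the $n$-fold product of $P_{XYZU}$ or any of its marginals and conditionals. Define the decoding sets
\[
\mathcal D(u)=\{z:P(z|u)\ge2^{n(I_Z-\epsilon)}P(z)\}.
\]
Summing over $z$ gives $P(\mathcal D(u))\le2^{-n(I_Z-\epsilon)}$. Thus every union $\mathcal D$ of at most $2^\ell$ decoding sets satisfies
\begin{equation}
P(\mathcal D)\le2^{-n(R_I+\epsilon)}.\label{small}
\end{equation}
Call a pair $(y,u)$ \emph{good} if $P(y,u)>0$ and
\begin{align}
P(y|u)&\le2^{n(I_Y+\epsilon)}P(y),\label{g1}\\
P(\mathcal D(u)|y)&\ge1-\epsilon,\label{g2}\\
\sum_xP(x|y)\log\frac{P(y|x,u)}{P(y|x)}&\ge n(I_Y-I_X-\epsilon).\label{g3}
\end{align}
Under $P$, the probability $\beta_n$ that a pair is not good tends to zero. For \eqref{g1} and \eqref{g3}, this is the law of large numbers; the left side of \eqref{g3} is a sum of $n$ i.i.d.\ terms with mean $I(Y;U|X)=I_Y-I_X$. For \eqref{g2}, the chain $Z-Y-U$ shows that $1-P(\mathcal D(u)|y)$ has mean $P\{Z^n\notin\mathcal D(U^n)\}$. This mean vanishes by the law of large numbers, and Markov's inequality applies.

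\step{Codebook Construction}
Put $\theta=2^{-n(I_Y+2\epsilon)}$, and treat each type class of $\mathcal Y^n$ separately. Its sequences have a common probability $q$; let $s=\lceil\theta/q\rceil$. We form \emph{cells} of $s$ sequences, each cell having a \emph{center} $u$, and arrange them in \emph{rows}. Begin with an empty row. At any time, let $\mathcal D$ be the union of the sets $\mathcal D(u)$ over the centers in the current row. Repeat the following step as long as possible:
\begin{quote}
Find a $u$ and $s$ unused sequences $y$ of the type class, each with $(y,u)$ good and $P(\mathcal D|y)\le\epsilon$. Append these sequences to the current row as a cell with center $u$. If the row now has $2^\ell$ cells, store it and begin an empty row.
\end{quote}
When no step is possible, discard the unfinished row.

Number the stored rows of all type classes $1,\dots,N$, and label the cells of each row by $\{0,1\}^\ell$. For a measurement $Y^n$, let $M$ be the number of its row and $K$ the label of its cell. If $Y^n$ lies in no stored row, let $M=0$ and let $K$ be the zero string. The cells of a row are equiprobable, so
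\begin{equation}
K\text{ is uniform on }\{0,1\}^\ell\text{ given }M=m,\quad\text{for every }m\ne0.\label{uniform}
\end{equation}

\step{Encoding (Enrollment)}
We omit the user index. Split $K=(K',K'')$, where $K'$ has $\ell_C$ bits, and set
\[
J=\begin{cases}(M,\ S_C\oplus K')&\text{if }M\ne0,\\ (0,\bm0)&\text{if }M=0,\end{cases}
\qquad\quad S_G=\text{the last $\ell_G$ bits of }(S_C,K'').
\]

\step{Decoding (Identification)}
Go through the users $i$ with $M(i)\ne0$. For each, scan row $M(i)$ in the order in which it was built. Stop at the first cell whose center $u$ satisfies $Z^n\in\mathcal D(u)$. Output that user, with the two keys computed from $J(i)$ and the label of that cell. If there is no such cell, output anything.

\step{Evaluations of Performance}
We need two facts about the construction. Both are proved in Appendix B.

\begin{lemma}\label{cells}
The probability $p_n=\Pr\{M=0\}$ tends to zero, and
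\begin{equation}
H(M,K|X^n)\ge(1-p_n)\,n(I_Y-I_X-\epsilon).\label{equiv}
\end{equation}
\end{lemma}

\analysis{Analysis of Error Probability}
Let $W=i$, and condition on $Y_i^n=y$ with $y$ in a stored cell. By \eqref{g2}, $Z^n$ misses the decoding set of this cell with probability at most $\epsilon$. By the greedy rule, it falls in the decoding set of an earlier cell of the same row with probability at most $\epsilon$. So a scan of the correct row finds $K$ with probability at least $1-2\epsilon$. The row of any other user is independent of $Z^n$, so \eqref{small} bounds the unconditional probability that it produces a match. The error probability is therefore at most
\[
p_n+2\epsilon+M_I2^{-n(R_I+\epsilon)}\le p_n+2\epsilon+2^{-n\epsilon}.
\]

\analysis{Analysis of Storage Rate}
The cells are disjoint and each has probability at least $\theta$, so $N2^\ell\theta\le1$. Since $I_Y\ge I_Z$, it follows that
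\begin{equation}
\log(N+1)\le n(I_Y-I_Z+R_I+4\epsilon)+2.\label{rows}
\end{equation}
By \eqref{rj}, $\log M_J=\log(N+1)+\ell_C\le n(R_J+4\epsilon)+2$.

\analysis{Analysis of Privacy-Leakage Rate}
Let $Z^n$ be an identification measurement of the user under consideration. Then
\begin{align*}
I(X^n;J)&\overset{\rm(a)}{=}I(X^n;M)=H(M)-H(M,K|X^n)+H(K|M,X^n)\\
&\overset{\rm(b)}{\le}H(M)-H(M,K|X^n)+H(K|M,Z^n)\\
&\overset{\rm(c)}{\le}n(I_X-I_Z+R_I+5\epsilon)+2\epsilon\ell+o(n),
\end{align*}
where
\begin{itemize}
\item[(a)] holds because $S_C\oplus K'$ is independent of $(X^n,Y^n)$,
\item[(b)] follows from the Markov chain $(M,K)-X^n-Z^n$,
\item[(c)] uses \eqref{rows}, Lemma~\ref{cells}, and Fano's inequality $H(K|M,Z^n)\le1+2\epsilon\ell$ for the scan of the correct row ($K$ is constant when $M=0$).
\end{itemize}
By \eqref{rl}, the privacy-leakage rate is at most $R_L+(5+2I_Z)\epsilon+o(1)$.

\analysis{Analysis of Key Correlation}
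The key $S_G$ consists of $\max\{\ell_C+\ell_G-\ell,0\}$ bits of $S_C$ and of a function of $Y^n$. Since $Y^n$ is independent of $S_C$, \eqref{lengths} gives $I(S_C;S_G)\le n\Gamma$.

\analysis{Analysis of Generated-Key Rate and Secrecy-Leakage}
Given $M=m\ne0$, the strings $S_C,K',K''$ are independent and uniform by \eqref{uniform}. So are $S_C,\ S_C\oplus K',\ K''$. Hence $(S_C,K'')$ is uniform given any value of $J$ other than $(0,\bm0)$. In particular, the keys are independent of $J$ given the indicator of $\{M=0\}$. It follows that
\[
H(S_G)\ge(1-p_n)\ell_G,\qquad I(S_C,S_G;J)\le H_b(p_n)\to0.
\]
As $S_C$ is also uniform given $M=0$, we have $I(S_C;J)=0$.

The bounds on $M_I$ and $M_C=2^{\ell_C}$ hold by the parameter settings. Given $\delta>0$, taking $\epsilon$ small and then $n$ large yields \eqref{error}--\eqref{corr} and \eqref{strong}, which implies \eqref{weak}. \qed

\section*{Appendix B: Proof of Lemma~\ref{cells}}

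Fix a type class, and let $\mathcal D$ be the union of the decoding sets of its discarded row. By \eqref{small} and Markov's inequality, the sequences $y$ with $P(\mathcal D|y)>\epsilon$ have total probability at most $2^{-n\epsilon}/\epsilon$. They include all sequences of the discarded row, by \eqref{g2} and $\epsilon<1/2$.

Let $\mathcal B$ be the set of sequences of this class that lie in no stored row and have $P(\mathcal D|y)\le\epsilon$. All of them are therefore unused. Because the procedure has stopped, each set $\mathcal B_u=\{y\in\mathcal B:(y,u)\text{ is good}\}$ has fewer than $s$ elements, so $P(\mathcal B_u)<\theta$. By \eqref{g1},
\[
P\{Y^n\in\mathcal B,\ (Y^n,U^n)\text{ is good}\}=\sum_uP(u)P(\mathcal B_u|u)\le2^{n(I_Y+\epsilon)}\theta=2^{-n\epsilon}.
\]
Summing over the type classes and adding the probability of a pair that is not good, we obtain
\[
p_n\le\beta_n+(n+1)^{|\mathcal Y|}(1+1/\epsilon)\,2^{-n\epsilon}\to0.
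\]

For \eqref{equiv}, let $\mathcal C$ be a stored cell with center $u$. Multiply \eqref{g3} by $P(y)$ and sum over $y\in\mathcal C$. Omitting terms of zero weight, we get
\begin{align*}
P(\mathcal C)\,n(I_Y-I_X-\epsilon)&\le\sum_xP(x)\sum_{y\in\mathcal C}P(y|x)\log\frac{P(y|x,u)}{P(y|x)}\\
&\le\sum_xP(x)P(\mathcal C|x)\log\frac1{P(\mathcal C|x)},
\end{align*}
where the last step is the log-sum inequality together with $P(\mathcal C|x,u)\le1$. Now sum over the stored cells. Their probabilities add up to $1-p_n$, and the right sides add up to at most $H(M,K|X^n)$. \qed

\end{document}
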